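# Proving exponential convergence of analytic eigenvector snapshots using the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter-dependent eigenvalue problem $A(p)\boldsymbol x(p)=\lambda(p)\boldsymbol x(p)$ is often reduced by seeking $\boldsymbol x(p_*)$ in the span of the eigenvectors at $r$ distinct points of $[-1,1]$. Suppose that $A$ is analytic in a Bernstein ellipse on which $\lambda$ stays simple and separated. Hrobat and Nakatsukasa [arXiv, 2026] proved that the distance from $\boldsymbol x(p_*)$ to this span decays exponentially in $r$, provided the points have a limit distribution whose logarithmic potential is larger at $p_*$ than on the boundary of the ellipse. They use the Hermite interpolation formula and potential theory. We replace both by one application of the maximum principle, after dividing the residual by a classical product of hyperbolic tangents. The resulting bound is explicit and holds for every $r$, every choice of distinct points in $[-1,1]$ and every $p_*$ in the open ellipse. Neither the limit distribution nor the condition on its potential is needed.

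**Key words.** eigenvectors, snapshots, reduced order model, maximum principle, Blaschke product.

**AMS subject classifications.** 15A18, 30C80, 65F15

## 1. Introduction

Many computations call for the solution of
$$A(p)\boldsymbol x(p)=\lambda(p)\boldsymbol x(p),\qquad A(p)\in\mathbb C^{n\times n},$$
at a large number of values of $p$. A standard way to save work, for eigenvalue problems [SK, HN] as well as for linear ones [MPT, GKR], is to solve the problem at a few points $p_0,\dots,p_{r-1}\in[-1,1]$ and collect the solutions in the *snapshot matrix*
$$X=[\boldsymbol x(p_0),\dots,\boldsymbol x(p_{r-1})]\in\mathbb C^{n\times r}.$$
At a new value $p_*$ one then searches only in $\operatorname{span}(X)$. The best accuracy available there is
$$d_r(p_*)=\|(I-XX^\dagger)\boldsymbol x(p_*)\|_2 .$$

The main theorem of Hrobat and Nakatsukasa [HN, Thm. 3.3] states that $d_r(p_*)$ decays exponentially when $\boldsymbol x$ is analytic in an ellipse and the points follow a limit distribution, subject to an inequality for its logarithmic potential. Their proof bounds $d_r(p_*)$ by the error of polynomial interpolation and writes that error as a Hermite contour integral. It then estimates the integral through the uniform convergence of discrete potentials off $[-1,1]$ and the principle of descent on $[-1,1]$.

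In this work we study the residual $(I-XX^\dagger)\boldsymbol x(z)$ itself as a function of $z$. It is analytic, it is no larger than $\boldsymbol x(z)$, and it has $r$ zeros. By the maximum principle, each zero reduces the bound at $p_*$ by a fixed factor $q<1$, wherever that zero lies in $[-1,1]$. No interpolant is constructed and no limit of measures is taken. The scalar inequality behind this step is classical [Osi, Sug]. Our contribution is to apply it to the residual.

Section 2 fixes the setting, and Section 3.1 contains the whole proof. Sections 3.2 and 3.3 are complements: they recover the exponent that appears in the proof in [HN], and the bounds given there for Chebyshev and equispaced points. Section 4 discusses related work.

**Terminology.**

- The *snapshot points* $p_0,\dots,p_{r-1}$ are always distinct and lie in $[-1,1]$. They may be chosen afresh for each $r$.
- The *maximum principle* says that if $\boldsymbol F$ is analytic in a bounded domain and continuous on its closure, then $\|\boldsymbol F\|_2$ attains its maximum on the boundary. The vector case follows from the scalar case applied to $\boldsymbol v^*\boldsymbol F$ with $\|\boldsymbol v\|_2=1$.

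## 2. Snapshot matrix for analytic eigenvectors

For $\rho>1$, let $E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes add up to $\rho$. We adopt the hypothesis of [HN].

**Assumption 2.1** (from [HN, Assumption 2.1]). *The map $A$ is analytic in $E_\rho$ and continuous on $\overline E_\rho$. The eigenvalue $\lambda(p)$, followed continuously over $E_\rho$, is simple, and its distance from the other eigenvalues has a positive lower bound.*

The following standard fact serves only to define $\boldsymbol x$.

**Lemma 2.2.** *Under Assumption 2.1, there is an analytic map $\boldsymbol x:E_\rho\to\mathbb C^n\setminus\{0\}$ with $A(z)\boldsymbol x(z)=\lambda(z)\boldsymbol x(z)$.*

*Proof.* The spectral projector $P(z)$ of $\lambda(z)$ is locally the integral of the resolvent over a fixed circle, so it is analytic. On a simply connected domain containing $0$, an analytic family of projectors can be written as $P(z)=W(z)P(0)W(z)^{-1}$ with $W$ analytic and invertible [Kat, Ch. II, §4.2]. Take $\boldsymbol x(z)=W(z)\boldsymbol x_0$, where $\boldsymbol x_0$ spans the range of $P(0)$. ∎

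Rescaling the eigenvectors changes neither $\operatorname{span}(X)$ nor $\limsup_r d_r(p_*)^{1/r}$, so this normalization costs no generality.

We call a map $\boldsymbol x:\overline E_\rho\to\mathbb C^n$ *admissible* if it is continuous on $\overline E_\rho$ and analytic in $E_\rho$. We then set
$$\kappa_\rho=\max_{z\in\partial E_\rho}\|\boldsymbol x(z)\|_2=\max_{z\in\overline E_\rho}\|\boldsymbol x(z)\|_2 .$$
The eigenvector map used in [HN] is admissible. The map of Lemma 2.2 is admissible on every smaller ellipse, which is enough for the main theorem.

## 3. Theoretical results

### 3.1. Theoretical results on arbitrary snapshot points

Put
$$h=\log\rho,\qquad \alpha=\frac{\pi}{4h}.$$
Since $\cos(a+ib)=\cos a\cosh b-i\sin a\sinh b$, the cosine maps the strip $|\operatorname{Im}\theta|<h$ onto $E_\rho$, and its edges onto $\partial E_\rho$. We can therefore write the snapshot points and any $p_*\in E_\rho$ as
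$$p_j=\cos\theta_j,\qquad p_*=\cos\theta_*,\qquad \theta_*=a+ib,\qquad \theta_j,a\in[0,\pi],\quad |b|<h .$$

**Theorem 3.1.** *Let $\boldsymbol x$ be admissible, let $p_0,\dots,p_{r-1}\in[-1,1]$ be distinct, and let $p_*\in E_\rho$. Then*
$$\|(I-XX^\dagger)\boldsymbol x(p_*)\|_2\le\kappa_\rho\,q^{\,r},\qquad\text{where } q=\bigl|\tanh\bigl(\alpha(\pi+ib)\bigr)\bigr|<1 .$$
*For $p_*\in[-1,1]$, this factor is $q=\tanh\bigl(\pi^2/(4\log\rho)\bigr)$.*

*Proof.* On the strip $|\operatorname{Im}\theta|\le h$ define
$$\boldsymbol f(\theta)=(I-XX^\dagger)\boldsymbol x(\cos\theta),\qquad B(\theta)=\prod_{j=0}^{r-1}\tanh\bigl(\alpha(\theta-\theta_j)\bigr).$$
The matrix $I-XX^\dagger$ is an orthogonal projector that annihilates the snapshots. Hence $\|\boldsymbol f\|_2\le\kappa_\rho$ and $\boldsymbol f(\theta_j)=0$ for all $j$.

For real $s,y$ with $|y|\le h$ we have
$$\bigl|\tanh\bigl(\alpha(s+iy)\bigr)\bigr|^2=\frac{\cosh2\alpha s-\cos2\alpha y}{\cosh2\alpha s+\cos2\alpha y},\tag{3.1}$$
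where $\cos2\alpha y$ is positive for $|y|<h$ and zero for $|y|=h$. So $B$ has no poles in the strip, and its only zeros there are the simple zeros $\theta_j$. Also, $|B|=1$ on both edges, and $|B|\to1$ uniformly as $\operatorname{Re}\theta\to\pm\infty$.

Thus $\boldsymbol f/B$ is analytic inside the strip and continuous up to its edges. The maximum principle on the rectangles $|\operatorname{Re}\theta|\le L$, $|\operatorname{Im}\theta|\le h$, with $L\to\infty$, gives $\|\boldsymbol f/B\|_2\le\kappa_\rho$. In particular,
$$\|\boldsymbol f(\theta_*)\|_2\le\kappa_\rho|B(\theta_*)| .$$
For $y=b$, the expression (3.1) is less than $1$ and increases with $|s|$. Since $|a-\theta_j|\le\pi$, each of the $r$ factors of $|B(\theta_*)|$ is at most $q<1$. ∎

The theorem of Hrobat and Nakatsukasa is now immediate. Its statement involves the potential $U^\mu(z)=-\int\log|z-t|\,d\mu(t)$ and the empirical measure $\mu_r$, which gives mass $1/r$ to each snapshot point.

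**Theorem 3.2** ([HN, Thm. 3.3]). *Let Assumption 2.1 hold. Suppose that the snapshot points are distinct and that $\mu_r$ converges weak-star to a Borel probability measure $\mu$ on $[-1,1]$. Let $p_*$, in $[-1,1]$ or not, satisfy*
$$\max_{z\in\partial E_\rho}U^\mu(z)<U^\mu(p_*)<+\infty.\tag{3.2}$$
*Then there is $c>0$ such that*
$$\limsup_{r\to\infty}\|(I-XX^\dagger)\boldsymbol x(p_*)\|_2^{1/r}\le e^{-c}<1 .$$

*Proof.* We have $p_*\in E_\rho$. Otherwise, the point $z\in\partial E_\rho$ nearest to $p_*$ would satisfy $|z-t|\le|p_*-t|$ for all $t\in[-1,1]$ by convexity, contradicting (3.2). If necessary, decrease $\rho$ slightly so that $\boldsymbol x$ is admissible and $p_*$ is still in $E_\rho$. Theorem 3.1 gives the claim with $c=-\log q$. ∎

**Remark 3.3 (Role of the measure).** We used $\mu$ only to place $p_*$ in $E_\rho$. The conclusion therefore holds for every $p_*\in E_\rho$ and all distinct snapshot points. This adds cases of interest. For the uniform measure, $U^\mu(1)=1-\log2$, while $U^\mu(iy)\to1$ as $y\to0$. Hence (3.2) fails for equispaced points when $\rho$ and $p_*$ are both close to $1$. This is the regime of the Runge phenomenon, and Theorem 3.1 shows that the snapshot space still converges exponentially there.

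### 3.2. Theoretical results on the exponent

The statement in [HN] leaves $c$ unspecified, but the proof there yields
$$c_\mu=U^\mu(p_*)-\max_{z\in\partial E_\rho}U^\mu(z),$$
through estimates that do not involve $n$. For large $\rho$ this is better than $-\log q$. Our argument gives the same exponent when $B$ is replaced by $\Pi_r(z)=\prod_j(z-p_j)$.

**Proposition 3.4.** *Under the hypotheses of Theorem 3.1,*
$$d_r(p_*)\le\kappa_\rho\,\beta_r,\qquad \beta_r=\max_{z\in\partial E_\rho}\left|\frac{\Pi_r(p_*)}{\Pi_r(z)}\right| .\tag{3.3}$$
*If moreover $\mu_r\to\mu$ weak-star, then $\limsup_r\beta_r^{1/r}\le e^{-c_\mu}$.*

*Proof.* Inequality (3.3) is the maximum principle for $(I-XX^\dagger)\boldsymbol x(z)/\Pi_r(z)$ on $E_\rho$. Next, for every $\eta>0$,
$$\frac1r\log\beta_r\le\max_{z\in\partial E_\rho}\int\log\frac{|p_*-t|+\eta}{|z-t|}\,d\mu_r(t).$$
The integrand is continuous on the compact set $\partial E_\rho\times[-1,1]$. The integrals are therefore equicontinuous in $z$, and they converge uniformly to the integral against $\mu$. Let $r\to\infty$, and then let $\eta\downarrow0$ using monotone convergence. ∎

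When $n$ is fixed, Theorem 3.1 by itself already gives every exponent.

**Corollary 3.5.** *For each admissible $\boldsymbol x$ there is $r_0$ such that $d_r$ vanishes on all of $E_\rho$ for any $r\ge r_0$ distinct snapshot points.*

*Proof.* Let $V$ be the span of $\boldsymbol x(E_\rho)$, which we may assume is nonzero. Choose a basis $Y=[\boldsymbol x(z_1),\dots,\boldsymbol x(z_m)]$ of $V$ with $z_k\in E_\rho$. Let $q<1$ be the largest of the factors that Theorem 3.1 assigns to the $z_k$. If $\operatorname{span}(X)\ne V$, some unit vector $Y\boldsymbol w$ is orthogonal to $\operatorname{span}(X)$. Then
$$1=\|(I-XX^\dagger)Y\boldsymbol w\|_2\le\frac{\sqrt m\,\kappa_\rho\,q^r}{\sigma_{\min}(Y)},$$
which fails for large $r$. ∎

The upper limit in Theorem 3.2 is thus zero. For $p_*\in E_\rho$, so are the four upper limits bounded in [HN, Thm. 3.4]. However, $r_0\ge\dim V$, and $\dim V$ may equal $n$. In the practical range $r\ll n$, the informative statements are Theorem 3.1 and (3.3), which depend on $\boldsymbol x$ only through $\kappa_\rho$.

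### 3.3. Theoretical results on Chebyshev and equispaced points

The residual also gives short proofs of the two non-asymptotic error estimates in [HN]. Let $-1\le p_*<(\rho+\rho^{-1})/2$ and put $\delta=e^{|b|}/\rho<1$. Thus $\delta=\rho^{-1}$ on $[-1,1]$, and $\delta=(p_*+\sqrt{p_*^2-1})/\rho$ for $p_*>1$.

**Proposition 3.6.** *Let $\boldsymbol x$ be admissible, let $r\ge2$, and let $p_*$ be as above.*

1. *For the Chebyshev points $p_j=\cos(j\pi/(r-1))$,*
$$d_r(p_*)\le\frac{5\kappa_\rho\,\rho^{-r}}{1-\rho^{-2}}\quad\text{if }p_*\le1,\qquad d_r(p_*)\le\kappa_\rho\,\delta^r\quad\text{if }p_*>1 .$$
2. *For the equispaced points $p_j=-1+2j/(r-1)$ and every integer $0\le R\le\frac12\sqrt{r-1}$,*
$$d_r(p_*)\le2\kappa_\rho\left(\frac{\delta^{R+1}}{1-\delta}+\frac43\,\frac{\delta^R}{\rho-1}\right).$$

*Proof.* **Case 1: Chebyshev points.** Here $\Pi_r(\cos\theta)$ is a constant multiple of $\sin\theta\,\sin((r-1)\theta)$. Since $|\sin\theta|\ge|\sinh\operatorname{Im}\theta|$, inequality (3.3) gives
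$$d_r(p_*)\le\kappa_\rho\frac{|\sin\theta_*\,\sin((r-1)\theta_*)|}{\sinh h\,\sinh((r-1)h)} .$$
If $p_*>1$, then $\theta_*=ib$, and the fraction is at most $\delta^r$ because $e^{-u}\sinh u$ is increasing. If $p_*\le1$, the fraction is at most $4\rho^{-r}/\bigl((1-\rho^{-2})(1-\rho^{-r})\bigr)$. This proves the claim when $\rho^{-r}\le1/5$. Otherwise the claim follows from $d_r(p_*)\le\kappa_\rho$.

**Case 2: equispaced points.** Choose a unit vector $\boldsymbol v$ such that $g(z)=\boldsymbol v^*(I-XX^\dagger)\boldsymbol x(z)$ satisfies $g(p_*)=d_r(p_*)$. Since $|g|\le\kappa_\rho$ on $E_\rho$, its $k$-th Chebyshev coefficient has modulus at most $2\kappa_\rho\rho^{-k}$ [Tre, Thm. 8.1]. As $|T_k(p_*)|\le(\rho\delta)^k$, the truncation $g_R$ of the Chebyshev series at degree $R$ satisfies
$$|g(p_*)-g_R(p_*)|\le\frac{2\kappa_\rho\delta^{R+1}}{1-\delta},\qquad \max_{[-1,1]}|g-g_R|\le\varepsilon:=\frac{2\kappa_\rho\rho^{-R}}{\rho-1}.$$
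Let $M=\max_{[-1,1]}|g_R|$. The polynomial inequalities of Markov and Bernstein [DL, Ch. 4] state that $|g_R'|\le R^2M$ on $[-1,1]$ and $|g_R(p_*)|\le(\rho\delta)^RM$.

Every point of $[-1,1]$ lies within $1/(r-1)$ of a snapshot point, where $g=0$ and hence $|g_R|\le\varepsilon$. So $M\le\varepsilon+M/4$, that is, $M\le4\varepsilon/3$. Adding the bounds on $|g(p_*)-g_R(p_*)|$ and $|g_R(p_*)|$ finishes the proof. ∎

Part 1 implies [HN, Thm. 3.2], where the factors in front of $\rho^{-r}$ and $\delta^r$ exceed $7\kappa_\rho/(1-\rho^{-1})$ and $2\kappa_\rho$, respectively. Part 2 implies [HN, Thm. 3.1], whose two bounds have the same form with $4/3$ replaced by quantities larger than $7$.

## 4. Related work

The closest work is [HN], which contains the only earlier proof of Theorem 3.2 known to us. Sirković and Kressner [SK] had treated Hermitian eigenvalue problems at Chebyshev points by interpolation. Guido, Kressner and Ricci [GKR] treated linear systems at equispaced points by least-squares polynomials, building on Demanet and Townsend [DT]. For a one-parameter elliptic problem, Hannukainen and Toresen [HT] prove sub-exponential convergence under mild conditions on the points, and exponential convergence for structured points. Each of these arguments constructs an approximation in $\operatorname{span}(X)$.

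The tools used here are old. Dividing out zeros by a Blaschke product is the argument behind the Schwarz lemma and Jensen's inequality, and it underlies Osipenko's optimal recovery of bounded analytic functions [Osi]. The product of hyperbolic tangents is the Blaschke product of a strip, used in approximation theory by Sugihara [Sug] and by Tanaka and Sugihara [TS]. Blaschke products also appear in error bounds for rational Krylov spaces [BR], which are snapshot spaces of a resolvent. Li, Wang and Zhang [LWZ] consider an analytic family modulo its snapshot space, and use a Remez inequality to handle randomly drawn parameters.

Among the complements, the passage to the limit in Proposition 3.4 is the one in [HN], with the usual proof of the principle of descent written out. Corollary 3.5 reflects the familiar fact that the nonzero functions in a finite-dimensional space of analytic functions have a uniformly bounded number of zeros on a compact set. The bound on a polynomial between grid points in Proposition 3.6 is of the classical type found in [EZ].

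Like Theorem 3.2, all our bounds concern the exact span of exact snapshots. They do not control the coefficients $X^\dagger\boldsymbol x(p_*)$. They are therefore consistent with the impossibility of stable, exponentially convergent approximation from equispaced samples [PTK].
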